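# Heteroscedastic Gaussian Processes and Random Fourier Features: Guarantees That Do Not Degrade with the Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random features make heteroscedastic Gaussian processes (HGPs) cheap enough to serve as motion primitives. Caldarelli et al. (CoRL 2023) bounded the resulting errors in the posterior mean and variance. For $n$ samples, $m$ features and a fixed noise level, their bounds are of order at least $n/\sqrt m$, so they are informative only with far more features than samples. We remove this dependence on $n$ for the model they use, namely plain random Fourier features of the RBF kernel on a bounded time window, and more generally for spectral mixture kernels. The variance error is $\mathcal O(m^{-1/2})$ simultaneously for all training sets, noise profiles and testing points. The mean has the same rate, for data consistent with the model, once $m$ exceeds a multiple of $\log n$. The rate is optimal, and so is the form $e^{\Theta(D^2)}$ of the constant for a window of $D$ lengthscales. No such result holds for Matérn kernels or planar inputs. For arbitrary bounded features, we determine the optimal dependence on the noise level.

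**Keywords:** Gaussian process regression, random features, orthogonal polynomials.

## 1 Introduction

In learning from demonstration, a robot infers a trajectory from a few recordings of a task. A Gaussian process whose noise variance changes with time [2] is a natural model for this purpose. Its posterior mean gives the motion to follow, and its posterior variance indicates how closely to follow it. Exact inference with $n$ samples costs $\mathcal O(n^3)$ operations. With $m\le n$ random features (RFs) [3], the cost drops to $\mathcal O(nm^2)$.

Caldarelli et al. [1, Theorems 4.4 and 4.5] proved that both posterior moments are then approximated at the rate $m^{-1/2}$. Their constants are proportional to the total signal-to-noise ratio $\rho$ of the training set, which grows linearly in $n$. A fixed accuracy is therefore certified only for $m\gtrsim n^2$, whereas the approximation saves time only for $m<n$.

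**Contributions** We give guarantees that hold for $m\ll n$, without changing the algorithm. For the RBF kernel and its relatives on a bounded time window, we prove the following.

- The variance error is $\mathcal O(m^{-1/2})$, with a constant independent of the number of samples, their positions, the noise and the number of testing points.
- The mean error for arbitrary outputs improves from order $\rho/\sqrt m$ to order $\sqrt{\rho/m}$. For outputs consistent with the model, $\rho$ disappears from the bound. The requirement $m\gtrsim\rho\log\rho$ becomes $m\gtrsim\log\rho$.
- One draw of features serves all data sets and hyperparameters at once. These may thus be learned from the same features, which the oracle setup of [1] excludes.

We also prove matching lower bounds, and show that restrictions on the kernel and on the input dimension are unavoidable. Under the general assumptions of [1], we improve the variance bound by a factor $\sqrt\rho$ and show that no further power of $\rho$ can be gained.

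## 2 Related Work

**Perturbation bounds** Cortes et al. [4] and Sutherland and Schneider [5] propagate a kernel error through the regression equations. As in [1], the outcome grows polynomially with the inverse regularization. Avron et al. [6] show that $\tilde{\mathcal O}(\rho/\epsilon^2)$ plain Fourier features approximate the regularized kernel matrix within factors $1\pm\epsilon$. By taking Schur complements, this leads to a variance error $\tilde{\mathcal O}(\sqrt{\rho/m})$, which is the best earlier guarantee we know for arbitrary inputs. It still requires $m\gtrsim n$. Their lower bound concerns spectral approximation on a window that grows with $n$, and does not conflict with our results. Hoang et al. [7] obtain savings under structural conditions on the inputs. Rudi and Rosasco [8] preserve the statistical risk with $\mathcal O(\sqrt n\log n)$ features, but do not control the posterior at individual points.

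**Modified features** On a bounded window, a number of features polylogarithmic in $n$ can be reached by changing the sampling law [6] or by using quadrature [9, 10]. We keep the i.i.d. features of [1, 3], which are known to underestimate the variance as data accumulate [11]. To our knowledge, no earlier bound on their posterior variance error is uniform in the data and the noise.

**Gaussian kernel interpolation** On a line, interpolation with the RBF kernel converges very fast for arbitrary nodes; see Yarotsky [12]. Karvonen and Oates [13] study the resulting collapse of the posterior variance and its possible failure in higher dimension. We use a noisy form of this collapse to offset the ill-conditioning of the kernel matrix. We also use the power series description of the Gaussian reproducing kernel Hilbert space (RKHS) [14], classical facts on polynomials [15, 16], and the small-ball method of Koltchinskii and Mendelson [17].

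## 3 Background: HGPs with Random Features

**HGP regression** Consider inputs $t_1,\dots,t_n$, outputs $\mathbf y\in\mathbb R^n$, and a noise matrix $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ with positive entries. For a kernel $k$ and a testing point $t^*$, let $K=(k(t_i,t_j))_{i,j}$ and $\mathbf k=(k(t_i,t^*))_i$. Put $G=K+\Sigma$ and $\mathbf w=G^{-1}\mathbf k$. The posterior moments are

$$\mu_{\rm post}(t^*)=\mathbf w^T\mathbf y,\qquad \sigma^2_{\rm post}(t^*)=v+\sigma^2_{{\rm noise},t^*},\qquad v=k(t^*,t^*)-\mathbf k^TG^{-1}\mathbf k .$$

**Random features** Suppose that $k(t,t')=\mathbb E\,\psi(z,t)\psi(z,t')$ with $|\psi|\le\alpha$. Let $\mathbb E_m$ denote the average over $m$ independent copies of $z$. The RF-HGP replaces $k$ by $\tilde k(t,t')=\mathbb E_m\psi(z,t)\psi(z,t')$ in the formulas above. We mark its quantities with a tilde.

**Existing guarantees** Assume $\sigma_i^2\ge\gamma n$ for all $i$, and set $\rho=\alpha^2/\gamma$ and $\nu=\|\mathbf y\|_2/\sqrt n$. The theorems of [1] apply to a fixed training set and a finite testing set $\mathcal T$, when $m\ge8(1/3+\rho)\log(8\rho/\delta)$. Their bounds for the mean and the variance are sums of positive terms that include, respectively,

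$$\nu\rho\sqrt{\frac{2\log(2|\mathcal T|n/\delta)}m}\qquad\text{and}\qquad\alpha^2\rho\sqrt{\frac{2\log(2|\mathcal T|n/\delta)}m}.\tag{1}$$

## 4 Quantification of the Approximation Errors

We state the results for one degree of freedom. For $d$ independent components they apply to each coordinate, with a union bound as in [1]. If the components share their random draws, Theorems 4.4 and 4.5 need no union bound. The proofs are in Appendix B.

### 4.1 Assumptions

**Assumption 4.1.** The features are $\psi((\omega,b),t)=\alpha\cos(\omega t/\ell+b)$, where $b$ is uniform on $[0,2\pi)$ and independent of $\omega$. For some $\vartheta\ge1$, the law of $\omega$ dominates the measure $\vartheta^{-1}\mathcal N(0,1)$, and $\mathbb E\,e^{\omega^2/\vartheta}\le2$.

**Assumption 4.2.** All training and testing points lie in $[0,D\ell]$, where $D\ge1$.

**Assumption 4.3.** For some $\rho\ge1$, it holds that $\alpha^2\operatorname{Tr}\Sigma^{-1}\le\rho$.

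The RBF kernel satisfies Assumption 4.1 with $\vartheta=3$. Every kernel whose spectral density is a finite Gaussian mixture satisfies it for suitable $\ell$ and $\vartheta$. Assumption 4.2 expresses the finite duration of the task. Assumption 4.3 is used only for the mean. It follows from the condition $\sigma_i^2\ge\gamma n$ of [1], with $\rho=\max\{1,\alpha^2/\gamma\}$.

A *configuration* is a choice of $n$, inputs, outputs, $\Sigma$, $\alpha$, $\ell$ and $t^*$. The letters $C,c$ denote positive constants that depend at most on $\vartheta$ and may change between occurrences.

### 4.2 Uniform Concentration of Posterior Mean and Variance

**Theorem 4.4.** *Let Assumption 4.1 hold, and fix $D,\rho\ge1$ and $\delta\in(0,1]$. Let $m\ge\max\{1/\delta,\ e^{CD^2}\log(2\rho/\delta)\}$. With probability at least $1-\delta$, every configuration satisfying Assumptions 4.2 and 4.3 obeys*

$$|\tilde\mu_{\rm post}(t^*)-\mu_{\rm post}(t^*)|\le\alpha\,e^{CD^2}\sqrt{\frac{\log(2/\delta)}m}\;\sqrt{\mathbf y^TG^{-1}\mathbf y}.$$

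**Theorem 4.5.** *Let Assumption 4.1 hold, and let $\delta\in(0,1]$ and $m\ge1/\delta$. With probability at least $1-\delta$, every configuration satisfying Assumption 4.2 obeys*

$$|\tilde\sigma^2_{\rm post}(t^*)-\sigma^2_{\rm post}(t^*)|\le\alpha^2e^{CD^2}\sqrt{\frac{\log(2/\delta)}m}.$$

*Moreover, for every $m\ge1$, all these errors are at most $\alpha^2e^{CD^2}\eta$, for a single random variable $\eta$ with $\mathbb E\eta^2\le11/m$.*

Under the noise condition of [1] we have $\mathbf y^TG^{-1}\mathbf y\le\nu^2/\gamma$, so the mean error is of order $\nu\sqrt{\rho/m}$ for all outputs. For outputs that follow the noise model, the dependence on $\rho$ vanishes.

**Corollary 4.6.** *In Theorem 4.4, fix the inputs, $\Sigma$, $\alpha$, $\ell$ and a finite testing set $\mathcal T$. Let $y_i=x(t_i)+\varepsilon_i$, where $x$ is a fixed element of the RKHS $\mathcal H$ of $k$, and $\varepsilon\sim\mathcal N(0,\Sigma)$ is independent of the features. With probability at least $1-2\delta$, for all $t^*\in\mathcal T$,*

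$$|\tilde\mu_{\rm post}(t^*)-\mu_{\rm post}(t^*)|\le\alpha\,e^{CD^2}\sqrt{\frac{\log(2/\delta)}m}\left(\|x\|_{\mathcal H}+\sqrt{2\log\frac{2|\mathcal T|}\delta}\right).$$

*If $x$ is instead an independent draw from the GP prior, the bound holds without the term $\|x\|_{\mathcal H}$.*

The following table shows the dependence on $n$ and $m$ for a fixed kernel, window, noise floor, testing set and confidence level.

| | Caldarelli et al. [1], at best | This work |
|---|---|---|
| Variance error | $n\sqrt{\log n/m}$ | $1/\sqrt m$ |
| Mean error, arbitrary outputs | $\nu n\sqrt{\log n/m}$ | $\nu\sqrt{n/m}$ |
| Mean error, outputs as in Corollary 4.6 | $\nu n\sqrt{\log n/m}$ | $1/\sqrt m$ |
| Condition for the mean | $m\gtrsim n\log n$ | $m\gtrsim\log n$ |
| Condition for the variance | $m\gtrsim n\log n$ | $m\gtrsim1$ |

The proofs assign to each training set an integer $q$, which counts the polynomial degrees that the data resolve. The posterior amplifies a kernel error by at most $C^q$, up to a factor $e^{CD^2}$. Up to a similar factor, the posterior variance $v$ is at most $(CD^2)^q/q!$ on the whole window. The product is bounded in $q$.

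## 5 Sharpness of the Guarantees

For a fixed configuration, the signed mean and variance errors, multiplied by $\sqrt m$, converge in law to centered Gaussians (Appendix A). Denote their standard deviations by $s_{\rm mean}$ and $s_{\rm var}$. An error bound $B/\sqrt m$ that holds with probability $1/2$ for all large $m$ must have $B$ at least a constant times the corresponding standard deviation. The results of this section are proved in Appendix D.

**Proposition 5.1.** *Consider the RBF kernel with $\alpha=\sqrt2$, $\ell=1$, and a window $[0,D]$ with $D\ge1$.*

*(a) Some configuration has $\mathbf y^TG^{-1}\mathbf y\le1$ and $\min\{s_{\rm mean},s_{\rm var}\}\ge c\,e^{D^2/2}$.*

*(b) For every $\nu>0$ and all sufficiently small $\gamma$, some configuration with $\sigma_i^2=\gamma n$ and $\|\mathbf y\|_2=\nu\sqrt n$ has $s_{\rm mean}\ge c\,\nu/\sqrt\gamma$.*

Thus the rate, the form of the constant, and the factor $\sqrt\rho$ for arbitrary outputs are all necessary. The next result shows that both the kernel and the scalar input matter.

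**Proposition 5.2.** *Consider the Fourier features of a Matérn kernel on $[0,1]$, or of the RBF kernel on $[0,1]^2$. There is $c_0>0$, depending only on the kernel, such that for every $m$, almost surely, the supremum of the variance error over training sets, noise matrices and testing points is at least $c_0$.*

Finally, we return to the assumptions of [1]. Up to logarithms, the upper bounds below are those suggested by spectral approximation [6].

**Proposition 5.3.** *Let $|\psi|\le\alpha$, $\sigma_i^2\ge\gamma n$ and $\rho=\alpha^2/\gamma\ge1$. Fix the training set and a finite $\mathcal T$, and let $H=\log(2|\mathcal T|/\delta)$. For every $m\ge1$, with probability at least $1-\delta$, for all $t^*\in\mathcal T$,*

$$|\tilde\mu_{\rm post}(t^*)-\mu_{\rm post}(t^*)|\le C\nu\rho\sqrt{H/m},\qquad|\tilde\sigma^2_{\rm post}(t^*)-\sigma^2_{\rm post}(t^*)|\le C\alpha^2\sqrt{\rho H/m},$$

*with $C$ universal. For every $\rho\ge4$, some such features and data have $s_{\rm mean}\ge\nu\rho/25$ and $s_{\rm var}\ge\alpha^2\sqrt\rho/50$.*

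## 6 Limitations

Theorems 4.4 and 4.5 cover the model used in [1], but not all bounded features, and Section 5 shows that they cannot. Our constant $C$ is very large and has not been optimized. The theorems therefore describe how the errors scale and are not numerical certificates. For long windows and moderate $n$, Proposition 5.3 is the better bound.

The errors are absolute, not relative. Learned hyperparameters are allowed, but the two posteriors are compared at the same hyperparameters, so we do not analyze the training algorithm. We do not know whether the condition $m\gtrsim\log\rho$ for the mean can be dropped. We report no experiments.

## 7 Conclusion

For RBF motion primitives on a fixed time window, accuracy $\epsilon$ in the posterior variance requires $\mathcal O(\epsilon^{-2})$ plain random features, whatever the demonstrations. For data consistent with the model, $\mathcal O(\epsilon^{-2}+\log n)$ features give the same accuracy in the mean. The guarantees thus extend to the regime in which random features reduce the cost of inference.

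## A Variational Form of the Posterior Equations

Put $t_0=t^*$, and let $\sigma_0\ge0$ be an auxiliary number, unrelated to $\sigma_{{\rm noise},t^*}$. For $a=(a_0,\dots,a_n)\in\mathbb R^{n+1}$ and a function $g$, write $a[g]=\sum_{i=0}^na_ig(t_i)$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $f_a(z)$ | $a[\psi(z,\cdot)]$ |
| $\lVert a\rVert^2$, $\lVert a\rVert_m^2$ | $\mathbb Ef_a^2$, $\mathbb E_mf_a^2$ |
| $\lVert a\rVert_\Sigma^2$ | $\sum_{i=0}^n\sigma_i^2a_i^2$ |
| $Q(a)$, $\tilde Q(a)$ | $\lVert a\rVert^2+\lVert a\rVert_\Sigma^2$, $\lVert a\rVert_m^2+\lVert a\rVert_\Sigma^2$ |
| $r$, $\tilde r$, $\Delta$ | $(1,-\mathbf w)$, $(1,-\tilde{\mathbf w})$, $\tilde r-r$ |

We write $Q(a,a')$ and $\tilde Q(a,a')$ for the associated bilinear forms. Completing the square gives

$$Q((1,-\mathbf u))=v+\sigma_0^2+(\mathbf u-\mathbf w)^TG(\mathbf u-\mathbf w),\tag{2}$$

and likewise with tildes. Hence $r$ and $\tilde r$ minimize $Q$ and $\tilde Q$ on $\{a_0=1\}$, with values $v+\sigma_0^2$ and $\tilde v+\sigma_0^2$. In particular, $Q(r,\Delta)=\tilde Q(\tilde r,\Delta)=0$. The variance error is $\tilde v-v$. For the mean, Cauchy–Schwarz gives

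$$|\tilde\mu_{\rm post}(t^*)-\mu_{\rm post}(t^*)|\le\sqrt{Q(\Delta)}\,\sqrt{\mathbf y^TG^{-1}\mathbf y},\tag{3}$$

with equality for $\mathbf y=G(\tilde{\mathbf w}-\mathbf w)$.

**Exact error identities** Let $\zeta=(\mathbb E_m-\mathbb E)f_r^2$ and $\xi_i=(\mathbb E_m-\mathbb E)[\psi(\cdot,t_i)f_r]$ for $1\le i\le n$. Then $\xi=\tilde{\mathbf k}-\tilde G\mathbf w$. Using also the RF version of (2) at $\mathbf u=\mathbf w$, we get

$$\tilde{\mathbf w}-\mathbf w=\tilde G^{-1}\xi,\qquad\tilde v-v=\zeta-\xi^T\tilde G^{-1}\xi.\tag{4}$$

For a fixed configuration, $\tilde G\to G$ almost surely. The central limit theorem and Slutsky's lemma then give the Gaussian limits of Section 5, with

$$s_{\rm var}^2=\operatorname{Var}(f_r^2),\qquad s_{\rm mean}^2=\operatorname{Var}(f_rf_u),\qquad u=(0,G^{-1}\mathbf y).\tag{5}$$

## B Proofs of the Main Results

Rescale time by $\ell$, divide $\psi$ by $\alpha/\sqrt2$, and divide $\Sigma$ by $\alpha^2/2$. This preserves $\mathbf w$, $\tilde{\mathbf w}$ and Assumption 4.3, and divides $v$, $\tilde v$ and $Q(\Delta)$ by $\alpha^2/2$. We may therefore assume $\ell=1$ and $\alpha=\sqrt2$. With $\hat a(\omega)=\sum_ia_ie^{\mathrm i\omega t_i}$, we have

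$$f_a=\sqrt2\operatorname{Re}\big(e^{\mathrm ib}\hat a(\omega)\big),\qquad\|a\|^2=\mathbb E|\hat a(\omega)|^2.$$

### B.1 Auxiliary Propositions

**A single measure of the kernel error** Let $h_l$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. Their generating function [15] gives

$$\hat a(\omega)=\sum_{l\ge0}\mathrm i^lc_l\,h_l(\omega),\qquad c_l=\frac{a[e^{-t^2/2}t^l]}{\sqrt{l!}}.$$

By Assumption 4.1, $\sum_lc_l^2\le\vartheta\|a\|^2$. Set $\theta=8\vartheta$ and define

$$\|a\|_*^2=\sum_l\theta^lc_l^2,\qquad\Phi=\Big(\sqrt2\,\theta^{-l/2}\cos(b+l\pi/2)\,h_l(\omega)\Big)_{l\ge0},\qquad\eta=\|(\mathbb E_m-\mathbb E)\,\Phi\otimes\Phi\|_{\rm HS}.$$

The variable $\eta$ depends only on the draws $(\omega_j,b_j)$. Lemma C.1 shows that $\mathbb E\|\Phi\|_2^4\le11$. Since $f_a=\sum_l\theta^{l/2}c_l\Phi_l$, we obtain

$$\|a\|^2\le4\|a\|_*^2,\qquad|\tilde Q(a,a')-Q(a,a')|\le\eta\,\|a\|_*\|a'\|_*.\tag{6}$$

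**The degree of a training set** Let $N(p)^2=\sum_{i=1}^np(t_i)^2/\sigma_i^2$, and let $n'$ be the number of distinct training inputs. For $0\le j\le n'$, let $P_j$ be the monic polynomial of degree $j$ that minimizes $N$. These polynomials are orthogonal for $N$, all their zeros lie in $[0,D]$ [15], and $N(P_{n'})=0$. Define

$$q=\min\{j:N(P_j)^2\le j!\},\qquad\sigma_0^2=D^{2q}/q!.$$

Under Assumption 4.3, $N(t^j)^2\le\rho D^{2j}\le(j/e)^j\le j!$ whenever $j\ge e^2D^2+\log\rho$. In that case,

$$q\le\lceil e^2D^2+\log\rho\rceil.\tag{7}$$

Let $\tau_1,\dots,\tau_q$ be the zeros of $P_q$, and put $\tau_j=0$ for $j>q$. Consider the Newton basis $p_j(t)=\prod_{i=1}^j(t-\tau_i)$. We have

$$p_j=\sum_{l\le j}A_{jl}\,t^l,\qquad t^j=\sum_{l\le j}A'_{jl}\,p_l,\qquad|A_{jl}|,\,|A'_{jl}|\le\binom jlD^{j-l}.\tag{8}$$

Indeed, $A_{jl}$ is, up to sign, the elementary symmetric polynomial of degree $j-l$ in $\tau_1,\dots,\tau_j$. The divided difference $A'_{jl}$ is the complete symmetric polynomial of degree $j-l$ in $\tau_1,\dots,\tau_{l+1}$. Both have $\binom jl$ monomials.

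For $j\ge q$ we have $p_j=t^{j-q}P_q$. Both $N(P_q)^2$ and $P_q(t_0)^2/\sigma_0^2$ are at most $q!$, so Cauchy–Schwarz yields

$$\sum_{i=0}^n|a_i\,p_j(t_i)|\le\sqrt{2\,q!}\;D^{j-q}\|a\|_\Sigma\qquad(j\ge q).\tag{9}$$

**Proposition B.1.** *Let $\Lambda=2\vartheta e^{4\theta D^2}(4\theta)^q$. Then $\|a\|_*^2\le\Lambda Q(a)$ for all $a$. If $a[e^{-t^2/2}p]=0$ for every polynomial $p$ of degree less than $q$, then $\|a\|_*^2\le\Lambda\|a\|_\Sigma^2$.*

*Proof.* Put $\beta_j=a[e^{-t^2/2}p_j]/\sqrt{j!}$. By (8),

$$|c_j|\le\sum_{l\le j}\binom jl^{1/2}\frac{D^{j-l}}{\sqrt{(j-l)!}}\,|\beta_l|,\qquad\text{and hence}\qquad c_j^2\le2^j\sum_{l\le j}\frac{D^{2(j-l)}}{(j-l)!}\,\beta_l^2.\tag{10}$$

Multiplying by $\theta^j$ and summing gives $\|a\|_*^2\le e^{2\theta D^2}\sum_j(2\theta)^j\beta_j^2$.

Inequality (10) also holds with $c$ and $\beta$ exchanged, so $\beta_j^2\le2^je^{D^2}\vartheta\|a\|^2$. Therefore

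$$\sum_{j<q}(2\theta)^j\beta_j^2\le\vartheta e^{D^2}(4\theta)^q\|a\|^2 .$$

This sum vanishes under the additional hypothesis. For $j\ge q$, (9) and $q!/j!\le1/(j-q)!$ give $\beta_j^2\le2\|a\|_\Sigma^2D^{2(j-q)}/(j-q)!$. Therefore

$$\sum_{j\ge q}(2\theta)^j\beta_j^2\le2(2\theta)^qe^{2\theta D^2}\|a\|_\Sigma^2 .$$

Both claims follow. □

**Proposition B.2.** *Let $V=6\Lambda e^{D^2}(3D^2)^q/q!$. Then $Q(r)\le V$. If $\eta\le1$, then also $\tilde Q(\tilde r)\le V$.*

*Proof.* Define $a'_0=1$ and

$$a'_i=-\sigma_i^{-2}\sum_{j<q}\frac{P_j(t_0)P_j(t_i)}{N(P_j)^2}\qquad(1\le i\le n).$$

By orthogonality, $a'$ annihilates all polynomials of degree less than $q$, and

$$\|a'\|_\Sigma^2=\sigma_0^2+\sum_{j<q}P_j(t_0)^2/N(P_j)^2 .$$

For $j<q$, the definitions of $q$ and $P_{q-1}$ imply

$$(q-1)!<N(P_{q-1})^2\le N(t^{q-1-j}P_j)^2\le D^{2(q-1-j)}N(P_j)^2 .$$

Since $|P_j(t_0)|\le D^j$, each term of the sum is at most $D^{2q-2}/(q-1)!\le q\sigma_0^2$. Thus $\|a'\|_\Sigma^2\le(1+q^2)\sigma_0^2\le(3D^2)^q/q!$.

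Now set $a_i=a'_ie^{(t_i^2-t_0^2)/2}$. Then $a_0=1$ and $\|a\|_\Sigma^2\le V/(6\Lambda)$, and the second part of Proposition B.1 applies to $a$. By (6), $Q(a)\le(4\Lambda+1)\|a\|_\Sigma^2\le V$. If $\eta\le1$, then $\tilde Q(a)\le(5\Lambda+1)\|a\|_\Sigma^2\le V$. The minimality of $r$ and $\tilde r$ concludes the proof. □

We record two consequences. First, (6) and Proposition B.1 give

$$|\tilde Q(a,a')-Q(a,a')|\le\eta\Lambda\sqrt{Q(a)Q(a')}.\tag{11}$$

Second, with $C_1=192\theta^3$, the inequality $x^q/q!\le e^x$ gives a bound that is uniform in $q$:

$$\Lambda^2V\le e^{CD^2}\frac{(C_1D^2)^q}{q!}\le e^{(C+C_1)D^2}.\tag{12}$$

### B.2 Proof of Theorem 4.4 (Error of the Posterior Mean)

When $\eta\Lambda\ge1$, inequality (11) gives no lower bound on $\tilde Q$. The next lemma supplies a weaker one, which remains valid for $q$ proportional to $m$. It uses the event $\mathcal E(R,L_0)$ of Lemma C.2.

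**Lemma B.3.** *Let $\lambda=54^2$, $C_2=2\vartheta\lambda^2$ and $R\ge D$. Suppose that $\mathcal E(R,L_0)$ holds and that $L:=2q+\lceil\lambda R^2\rceil\le L_0$. Then, for all $a$,*

$$\|a\|^2\le e^{CR^2}\,(C_2/R^2)^q\,q!\;\tilde Q(a).$$

*Proof.* Write $\hat a(\omega)=\sum_lx_l(\mathrm i\omega)^l$ with $x_l=a[t^l]/l!$. Define the convergent series

$$M(s)=\sum_l|x_l|s^l,\qquad B(s)=\sum_j|a[p_j]|\,s^j/j!.$$

By (8), $M(s)\le e^{Ds}B(s)$ and $B(s)\le e^{Ds}M(s)$.

*Growth of $M$.* Let $s\ge R$. The terms of $B(s)$ with $j<q$ sum to at most $(s/R)^qB(R)\le(s/R)^qe^{Ds}M(R)$. By (9), the remaining terms sum to at most $\sqrt2\|a\|_\Sigma e^{Ds}s^q/\sqrt{q!}$. Since $R^q/\sqrt{q!}\le e^{R^2/2}$, we obtain

$$M(s)\le e^{2Ds}(s/R)^q\,W,\qquad W:=M(R)+\sqrt2e^{R^2/2}\|a\|_\Sigma.\tag{13}$$

*Bound on $W$.* Let $U(\omega)=\sum_{l\le L}x_l(\mathrm i\omega)^l$ and $T=\sum_{l>L}|x_l|R^l$. By (13) and $D\le R$,

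$$T\le\lambda^{-L}M(\lambda R)\le e^{2\lambda R^2}\lambda^{q-L}W .$$

On $[-R,R]$ we have $|\hat a-U|\le T$. In the notation of Lemma C.2, this gives $\|U\|_{m,R}\le\|a\|_m+\sqrt2T$. With $\Gamma=5e^{R^2/4}54^L$, that lemma yields

$$M(R)\le\Gamma\|U\|_{m,R}+T\le\Gamma\|a\|_m+2\Gamma T .$$

As $54>e^3$, our choice of $L$ ensures that

$$2\Gamma T\le10\,e^{(2\lambda+1/4)R^2}\,54^{-\lceil\lambda R^2\rceil}\,W\le W/2 .$$

Substituting into the definition of $W$ and rearranging,

$$W\le2\Gamma\|a\|_m+2\sqrt2e^{R^2/2}\|a\|_\Sigma\le e^{CR^2}\lambda^q\sqrt{\tilde Q(a)}.\tag{14}$$

*Integration.* Applying (13) at $s=\max\{R,|\omega|\}$ gives

$$|\hat a(\omega)|\le We^{2R^2+2R|\omega|}\,(1+|\omega/R|^q).$$

Assumption 4.1 implies $\mathbb Ee^{8R|\omega|}\le2e^{16\vartheta R^2}$ and $\mathbb E\omega^{4q}\le2\vartheta^{2q}(2q)!\le2(2\vartheta)^{2q}q!^2$. By Cauchy–Schwarz and $1\le e^{R^2}q!/R^{2q}$, it follows that $\mathbb E|\hat a|^2\le W^2e^{CR^2}(2\vartheta/R^2)^q\,q!$. Inserting (14) proves the lemma. □

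**Proof of Theorem 4.4** Set $R=\sqrt{C_1C_2}\,D$ and $L_0=2\lceil e^2D^2+\log\rho\rceil+\lceil\lambda R^2\rceil$. Take the constant in the condition on $m$ large enough. By Lemmas C.1 and C.2, with probability at least $1-\delta$, the event $\mathcal E(R,L_0)$ holds and $\eta\le C\sqrt{\log(2/\delta)/m}\le1$. These events do not involve the configuration. By (3), it suffices to show that they imply

$$Q(\Delta)\le e^{CD^2}\eta^2.\tag{15}$$

Suppose first that $\eta\Lambda\le1/2$. Using (11) and $Q(r,\Delta)=\tilde Q(\tilde r,\Delta)=0$,

$$\tfrac12Q(\Delta)\le\tilde Q(\Delta)=Q(r,\Delta)-\tilde Q(r,\Delta)\le\eta\Lambda\sqrt{V\,Q(\Delta)} .$$

Hence $Q(\Delta)\le4\eta^2\Lambda^2V$, and (12) gives (15).

Suppose now that $\eta\Lambda>1/2$. By (7), Lemma B.3 applies. Together with Proposition B.2 and the first inequality in (12), it gives

$$\Lambda^2\|\tilde r\|^2\le e^{CR^2}(C_2/R^2)^q\,q!\,\Lambda^2V\le e^{CD^2}\left(\frac{C_1C_2D^2}{R^2}\right)^q=e^{CD^2}.$$

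By (2), $Q(\Delta)\le Q(\tilde r)\le\|\tilde r\|^2+\tilde Q(\tilde r)\le\|\tilde r\|^2+V$. Using (12) again, $Q(\Delta)\le e^{CD^2}\Lambda^{-2}\le4e^{CD^2}\eta^2$. This proves (15). □

**Proof of Corollary 4.6** We work in the original units and condition on features for which Theorem 4.4 holds. By the equality case of (3), $\sqrt{Q(\Delta)}\le\alpha e^{CD^2}\sqrt{\log(2/\delta)/m}$ at every testing point. The mean error equals $(\tilde{\mathbf w}-\mathbf w)^T\mathbf y$.

For fixed $x$, the signal contributes at most $|\Delta[x]|\le\|\Delta\|\|x\|_{\mathcal H}$. The noise contributes a centered Gaussian with variance $\|\Delta\|_\Sigma^2\le Q(\Delta)$. For $x$ drawn from the prior, the whole error is a centered Gaussian with variance $Q(\Delta)$. In both cases, the Gaussian tail bound and a union bound over $\mathcal T$ conclude the proof. □

### B.3 Proof of Theorem 4.5 (Error of the Posterior Variance)

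By minimality and (11), $\tilde Q(\tilde r)\le\tilde Q(r)\le(1+\eta\Lambda)Q(r)$. We also have $\tilde Q(\tilde r)\ge(1-\eta\Lambda)Q(r)$. This is trivial if $\eta\Lambda\ge1$, and otherwise follows from (11) and $Q(\tilde r)\ge Q(r)$. Proposition B.2 and (12) now give

$$|\tilde v-v|=|\tilde Q(\tilde r)-Q(r)|\le\eta\Lambda V\le e^{CD^2}\eta .$$

This holds for every draw of the features and every configuration. Lemma C.1 yields both claims. □

## C Concentration Results

### C.1 Concentration of the Kernel

We use Pinelis' Bernstein inequality, in the form of [18, Lemma 2]. If $Y$ takes values in a separable Hilbert space and $\|Y\|\le B$, then with probability at least $1-\delta$,

$$\|(\mathbb E_m-\mathbb E)Y\|\le\frac{2B\log(2/\delta)}m+\sqrt{\frac{2\,\mathbb E\|Y\|^2\log(2/\delta)}m}.\tag{16}$$

**Lemma C.1.** *We have $\mathbb E\|\Phi\|_2^4\le11$ and $\mathbb E\eta^2\le11/m$. If $m\ge1/\delta$, then $\eta\le C\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta/2$.*

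*Proof.* Mehler's formula [15] states that $\sum_ls^lh_l(\omega)^2=(1-s^2)^{-1/2}e^{s\omega^2/(1+s)}$ for $0<s<1$. With $s=1/\theta$, it gives $\|\Phi\|_2^2\le3e^{\omega^2/(8\vartheta)}$. Let $Y=\Phi\otimes\Phi$. By Jensen's inequality, $\mathbb E\|Y\|_{\rm HS}^2=\mathbb E\|\Phi\|_2^4\le9\cdot2^{1/4}\le11$. Independence then gives $\mathbb E\eta^2\le11/m$.

Let $Y'=Y\,\mathbf 1\{e^{\omega^2/\vartheta}\le8m/\delta\}$. By Markov's inequality, $\mathbb P(Y'\ne Y)\le\delta/(4m)$. So $\mathbb E_mY=\mathbb E_mY'$ with probability at least $1-\delta/4$, and $\|\mathbb EY-\mathbb EY'\|_{\rm HS}\le\sqrt{11/(4m)}$ by Cauchy–Schwarz. Moreover, $\|Y'\|_{\rm HS}\le3(8m/\delta)^{1/8}\le4m^{1/4}$.

Apply (16) to $Y'$ at level $\delta/4$. Since $\log(8/\delta)\le\log(8m)\le C\sqrt m$, both terms in (16) are at most $C\sqrt{\log(2/\delta)/m}$. □

### C.2 Sampling of Polynomials

For $U(\omega)=\sum_{l\le L}x_l(\mathrm i\omega)^l$ with real $x_l$, put $F_U=\sqrt2\operatorname{Re}(e^{\mathrm ib}U(\omega))$ and $\|U\|_{m,R}^2=\mathbb E_m[F_U^2\,\mathbf 1\{|\omega|\le R\}]$.

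**Lemma C.2.** *Let $R,L_0\ge1$ and $m\ge Ce^{R^2}(L_0+\log(2/\delta))$. The following event $\mathcal E(R,L_0)$ has probability at least $1-\delta/2$: for all $1\le L\le L_0$ and all such $U$,*

$$\sum_{l\le L}|x_l|R^l\le5e^{R^2/4}\,54^L\,\|U\|_{m,R}.$$

*Proof.* Assume $U\ne0$, and let $S=\max_{[-R,R]}|U|$. We use two classical inequalities [16].

- Bernstein's growth bound gives $|U(z)|\le(1+\sqrt2)^LS$ for complex $|z|=R$. By Cauchy's estimates, $\sum_l|x_l|R^l\le(L+1)3^LS\le6^LS$.
- The Remez inequality gives $S\le(8R/|E|)^L\sup_E|U|$ for measurable $E\subset[-R,R]$. Complex coefficients are handled by taking the real part of a rotation of $U$. Hence $|U|\ge9^{-L}S$ on a subset of $[-R,R]$ of length at least $R\ge1$.

For each $\omega$, we have $F_U\ge|U(\omega)|$ with probability at least $1/4$ over $b$. Let $J=\{|\omega|\le R,\ F_U\ge9^{-L}S\}$. By Assumption 4.1, $\mathbb P(J)\ge e^{-R^2/2}R/(11\vartheta)$. In the only application of this lemma, $R=\sqrt{C_1C_2}\,D\ge\vartheta$. We include the condition $R\ge\vartheta$ among its hypotheses, so that $\mathbb P(J)\ge e^{-R^2/2}/11$.

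Each set $J$ is the intersection of a fixed set with $\{g\ge0\}$, where $g$ lies in a fixed real vector space of dimension at most $L_0+2$. These sets therefore have VC dimension at most $L_0+2$. By the VC inequality [19], with probability at least $1-\delta/2$, all their empirical frequencies are within $C\sqrt{(L_0+\log(2/\delta))/m}$ of their probabilities.

Under the condition on $m$, every $J$ then has frequency at least $e^{-R^2/2}/25$. Thus $\|U\|_{m,R}\ge9^{-L}Se^{-R^2/4}/5$, which proves the claim. □

## D Proofs of the Sharpness Results

**Proof of Proposition 5.1** We have $f_af_{a'}=\operatorname{Re}(\hat a\,\overline{\hat a'})+\operatorname{Re}(e^{2\mathrm ib}\hat a\hat a')$. Taking the variance over $b$ alone in (5) gives

$$s_{\rm var}^2\ge\tfrac12\mathbb E|\hat r|^4,\qquad s_{\rm mean}^2\ge\tfrac12\mathbb E|\hat r\hat u|^2.\tag{17}$$

(a) Let $j=\lceil2D^2\rceil$. Take the inputs $0,h,\dots,jh$, the testing point $t^*=D$, and $\mathbf y=\mathbf k$. Then $\mathbf y^TG^{-1}\mathbf y\le1$, $u=(0,\mathbf w)$ and $\hat r=e^{\mathrm i\omega D}-\hat u$.

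As $\Sigma\to0$, the function $\hat u$ tends to the orthogonal projection of $e^{\mathrm i\omega D}$ on the real span of $((e^{\mathrm ih\omega}-1)/h)^l$, $0\le l\le j$, in $L^2(\mathcal N(0,1))$. As $h\to0$, these functions tend to $(\mathrm i\omega)^l$. Along a suitable sequence of configurations, $\hat u$ therefore converges almost everywhere to

$$U=e^{-D^2/2}\sum_{l\le j}\frac{(\mathrm iD)^l}{\sqrt{l!}}\,h_l .$$

By Fatou's lemma, both expectations in (17) have lower limit at least $\mathbb E(|U|-1)_+^4\ge(\|U\|_{L^4}-1)_+^4$.

The polynomial $|U|^2$ has degree $2j$ and leading coefficient $e^{-D^2}D^{2j}/j!^2$. Its component along $h_{2j}$, together with Stirling's formula, gives

$$\|U\|_{L^4}^2\ge e^{-D^2}\frac{D^{2j}}{j!}\binom{2j}j^{1/2}\ge e^{-D^2}\frac{(2D^2)^j}{j!\sqrt{2j+1}}\ge\frac{c\,e^{D^2}}{D^2}.$$

This proves (a) for $D$ above a universal constant. For smaller $D$, take $n=1$, $t_1=0$, $t^*=1$, $\Sigma=1$ and $\mathbf y=\mathbf k$. Both expectations in (17) are then positive, and it suffices to decrease $c$.

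(b) Let $h=\sqrt\gamma$. Take the inputs $0$ and $h$, with $\Sigma=2\gamma I$, $\mathbf y=\nu(-1,1)$ and $t^*=1$. Then

$$\hat u=\nu\,\frac{e^{\mathrm ih\omega}-1}{1-e^{-\gamma/2}+2\gamma},$$

so $|\hat u|\ge c\nu/\sqrt\gamma$ on $[1,2]$ for small $\gamma$. The function $\hat r$ is $e^{\mathrm i\omega}$ minus a combination of $1$ and $(e^{\mathrm ih\omega}-1)/h$. These three functions converge uniformly on $[1,2]$ to the linearly independent functions $e^{\mathrm i\omega}$, $1$ and $\mathrm i\omega$. Hence $\int_1^2|\hat r|^2\,d\omega\ge c$ for small $\gamma$, and (17) proves (b). □

**Proof of Proposition 5.2** If $x\in\mathcal H$ vanishes at the training inputs, then $x(t^*)=r[x]$. So $v\ge\|r\|^2\ge x(t^*)^2/\|x\|_{\mathcal H}^2$ for every $\Sigma$. On the other hand, if the feature vector of $t^*$ is a linear combination of those of the training inputs, the RF version of (2) shows that $\tilde v\to0$ as $\Sigma\to0$. We arrange for both properties to hold.

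For a Matérn kernel, take $t^*=1$ and inputs in $[0,1/2]$. The RKHS is a Sobolev space, so it contains a smooth bump that vanishes on $[0,1/2]$ and not at $1$. By analyticity, any combination of the $m$ features that vanishes on $[0,1/2]$ also vanishes at $1$. By duality, the feature vector of $t^*$ lies in the span of those of at most $m$ points of $[0,1/2]$.

For the planar RBF kernel, take $t^*=(0,1)$ and inputs in $[0,1]\times\{0\}$. The function $x(s_1,s_2)=s_2e^{-(s_1^2+s_2^2)/(2\ell^2)}$ belongs to $\mathcal H$ [14] and vanishes on this segment. Almost surely, the first coordinates of the frequencies have distinct nonzero absolute values. The features are then linearly independent on the segment, so $m$ of its points have feature vectors spanning $\mathbb R^m$. □

**Proof of Proposition 5.3** By (2), $\|r\|^2+\mathbf w^T\Sigma\mathbf w=v\le\alpha^2$, and likewise for the RF-HGP. Also $\|\Sigma^{-1/2}\mathbf y\|_2\le\nu/\sqrt\gamma$. So both means are at most $\nu\sqrt\rho$ in absolute value, and $v,\tilde v\in[0,\alpha^2]$. This proves the upper bounds when $m\le\rho H$.

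Let $m>\rho H$. By Cauchy–Schwarz, $\|\mathbf w\|_1^2\le(\mathbf w^T\Sigma\mathbf w)\operatorname{Tr}\Sigma^{-1}\le\rho$, so $|f_r|\le2\alpha\sqrt\rho$. Define

$$Y=f_r\cdot\big(f_r/\alpha,\ \psi(\cdot,t_1)/\sigma_1,\dots,\psi(\cdot,t_n)/\sigma_n\big).$$

Then $\|Y\|_2\le5\alpha\rho$, $\mathbb E\|Y\|_2^2\le5\alpha^2\rho$ and $(\mathbb E_m-\mathbb E)Y=(\zeta/\alpha,\Sigma^{-1/2}\xi)$. By (16) and a union bound, with probability at least $1-\delta$ this vector has norm at most $C\alpha\sqrt{\rho H/m}$ for all $t^*\in\mathcal T$. The upper bounds follow from (4) and $\tilde G\succeq\Sigma$.

For the lower bounds, let $z$ take the values $1,2,3$ with probabilities $1/2$, $1/\rho$ and $1/2-1/\rho\ge1/4$. Take $n=1$, $\Sigma=\gamma$, $y_1=\nu$, and

$$\psi(\cdot,t^*)=(\alpha,0,0),\qquad\psi(\cdot,t_1)=(\sqrt\gamma,\alpha,0).$$

Then $G=5\gamma/2$ and $w=\sqrt\rho/5$. At $z=2$ we have $f_r^2=\alpha^2\rho/25$ and $|f_rf_u|=2\nu\rho^{3/2}/25$, and both vanish at $z=3$. Any function $Z$ of $z$ satisfies $\operatorname{Var}Z\ge(Z(2)-Z(3))^2/(4\rho)$. Equation (5) now gives the stated bounds. □
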